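\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\sk}[1]{\lfloor #1\rfloor}

\title{\LARGE\bf Global Observability Analysis with Statistical Motion Models: The Exact Unobservable Set for Integrator and Hurwitz Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a robot's state can be recovered from a biased inertial measurement unit (IMU), a position sensor with unknown lever arm, and one measured direction. Acceleration and angular velocity are outputs of observable linear statistical motion models, and the analysis is noise-free. Xu, He, Cai and Zhang showed, for sufficiently rich models, that this system is locally weakly observable outside a thin set. We identify that set exactly whenever the angular velocity model has only real eigenvalues or none on the imaginary axis, which covers all integrator and all Hurwitz models. It consists of two motions: rotation about a fixed axis, and free fall of the position sensor. Every other state satisfies the rank condition and is \emph{globally} observable. Without the eigenvalue assumption, almost every state is globally observable if the angular velocity model has an output matrix of rank at least two and a non-scalar state matrix; otherwise no state is even locally weakly observable. Under the eigenvalue assumption we also characterize the indistinguishable states when the direction sensor is removed. For integrator models we obtain the codimension of the unobservable set, a bound on the number of Lie derivatives needed, and the exact orders at which the direction sensor is generically redundant.
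\end{abstract}

\section{Introduction}

Controllers and disturbance observers need a robot's acceleration and angular velocity with little noise and little delay. Xu \emph{et al.}~\cite{xu} obtain them by describing both signals with linear systems driven by white noise and adding the states of these systems to a navigation filter. In this \emph{state formulation} the IMU readings are outputs rather than inputs. The filter also estimates position, velocity, attitude, both IMU biases, and the lever arm between the IMU and a position sensor.

The theoretical basis of the method is the observability result of~\cite[Lemma~2, Propositions~1 and~2]{xu}. It states that the observability matrix has full rank outside a \emph{thin} set, that is, a set with empty interior. Three questions remain. First, the thin set is not described, although it contains motions as common as driving on level ground. Second, full rank is a local property and does not exclude a distant state with the same outputs. Third, the result is stated for all observable motion models, but its proof uses an angular velocity $\omega$ with $\omega(0)=\dot\omega(0)=\ddot\omega(0)=0$ and two non-parallel higher derivatives. An integrator model contains such a signal only from order five on, whereas the experiments in~\cite{xu} use order four.

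This paper answers the three questions in the noise-free setting of~\cite{xu}. Suppose that the angular velocity model has only real eigenvalues, or none on the imaginary axis. Theorem~\ref{thm:main} shows that the rank condition, local weak observability and global observability are then equivalent at every state. They fail exactly when the body rotates about a fixed axis or the position sensor falls freely. For models that treat the three axes identically and independently, the eigenvalue assumption cannot be weakened. Theorem~\ref{thm:models} drops that assumption and gives a necessary and sufficient condition on the model for almost every state to be globally observable. In particular, an angular velocity integrator of order two suffices and one of order one never does. Theorem~\ref{thm:nodir}, again under the eigenvalue assumption, characterizes the ambiguities that remain when the direction sensor is removed.

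Section II reviews earlier work. Section III studies the rotations that a statistical model can generate, and Section IV recalls the state formulation. Section V contains the observability theorems, Section VI applies them to integrator models, and Section VII concludes. The longer proofs are in the Appendix.

\section{Related Work}

Treating the IMU as a measurement of the state has since been used in LiDAR-inertial odometry by He \emph{et al.}~\cite{pointlio}, and in continuous-time estimation with a Singer prior by Burnett \emph{et al.}~\cite{burnett}. These works concentrate on estimator design and performance. To our knowledge, the analysis in~\cite{xu}, which rests on the rank condition of Hermann and Krener~\cite{hk}, remains the strongest observability result for the system considered here.

With the IMU as an input, position-aided navigation has been studied at length. Hong \emph{et al.}~\cite{hong} and Ma \emph{et al.}~\cite{ma} analyze the linearized error dynamics under various maneuvers. Tang \emph{et al.}~\cite{tang} give sufficient conditions for global observability by working directly with the nonlinear equations, and Wu \emph{et al.}~\cite{wu} take the same approach to alignment. Our Lemma~\ref{lem:reduce} follows that approach. Degenerate motions are usually found by exhibiting null vectors, as in Yang \emph{et al.}~\cite{yang}, or continuous symmetries, as in Martinelli~\cite{martinelli} and recently Kelly~\cite{kelly}. In particular, it is well known that single-axis rotation hides one component of a lever arm and that attitude information is lost in free fall. Wodtko and Buchholz~\cite{wodtko} show that two non-collinear rotation axes determine the lever arm when the motion increments of the IMU are given and the frames are aligned. The new part of Theorem~\ref{thm:main} is that, for the models it covers, there is no further degeneracy, local or global, although attitude, lever arm and both biases are unknown.

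Our tools come from the theory of linear differential equations. Lemma~\ref{lem:trig} adapts the standard argument for removing denominators in Picard--Vessiot theory~\cite{vdps}, and is related to Ritt's theorem on quotients of exponential sums~\cite{ritt}. The bound on the number of Lie derivatives uses the determinant argument of Shidlovskii's lemma~\cite{shid}. We prove the versions that we need.

\section{Statistical Motion Model}

\subsection{Motion model}

The specific force $a\in\RR^3$ and the body angular velocity $\omega\in\RR^3$ are outputs of linear systems driven by white noise. As in~\cite{xu}, all noises are set to zero for the observability analysis:
\begin{equation}\label{e:model}
\begin{aligned}
\dot\gamma_a&=A_a\gamma_a, & a&=C_a\gamma_a,\\
\dot\gamma_\omega&=A_\omega\gamma_\omega, & \omega&=C_\omega\gamma_\omega .
\end{aligned}
\end{equation}
The pairs $(C_a,A_a)$ and $(C_\omega,A_\omega)$ are assumed observable throughout. Their initial states can therefore be identified with the signals they generate. These signals form finite-dimensional spaces $V_a$ and $V_\omega$. We write $K_a,K_\omega\subset\RR^3$ for the subspaces of constant signals. By observability, $K_\omega=\{0\}$ if $A_\omega$ is nonsingular. For the \emph{integrator model of order $N$}, the signals are all polynomials $\RR\to\RR^3$ of degree less than $N$.

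Where indicated, we use the following assumption. It does not restrict the acceleration model.

\begin{assumption}\label{as}
Either all eigenvalues of $A_\omega$ are real, or none of them lies on the imaginary axis.
\end{assumption}

Integrator and Singer models satisfy the first alternative. Every Hurwitz model satisfies the second.

\begin{definition}
A signal $q:\RR\to\RR^3$ has a \emph{fixed axis} if its values lie on one line through the origin.
\end{definition}

Constant signals, including zero, have a fixed axis. An analytic signal has a fixed axis if and only if $q\times\dot q\equiv0$.

Let $\EE$ be the ring of \emph{exponential polynomials}, the finite complex linear combinations of the functions $t^ke^{\lambda t}$ with $k\ge0$ and $\lambda\in\CC$. Then $V_a,V_\omega\subset\EE^3$. A \emph{trigonometric polynomial} is a finite combination of functions $e^{i\nu t}$ with arbitrary real $\nu$. We use two standard facts.
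\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The functions $t^ke^{\lambda t}$ are linearly independent. Hence each $P\in\EE$ has a unique expansion $P=\sum t^ke^{\sigma t}P_{k\sigma}$ with $\sigma$ real and $P_{k\sigma}$ trigonometric polynomials.
\item If $P\in\EE$ is bounded on $\RR$, it is a trigonometric polynomial. Indeed, the span of its translates consists of bounded functions. This span is finite-dimensional and closed under differentiation, so it contains every $t^ke^{\lambda t}$ that occurs in $P$.
\end{enumerate}

\subsection{Rotations generated by the model}

Let $\sk{\omega}$ be the matrix of $q\mapsto\omega\times q$, and let $R:\RR\to SO(3)$ solve $\dot R=R\sk{\omega}$. Put
\[
Dq=\dot q+\omega\times q,\qquad \Omega=\sk{\omega}^2+\sk{\dot\omega},
\]
so that $\frac{d}{dt}(Rq)=R\,Dq$ and $\ddot R=R\Omega$. Let $W(q)$ be the matrix with columns $q,Dq,D^2q$.

\begin{lemma}\label{lem:lever}
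Let Assumption~\ref{as} hold and let $\omega\in V_\omega$ have no fixed axis. If $u\in\RR^3$ and $\Omega u$ is constant, then $u=0$.
\end{lemma}

\begin{proof}
Suppose $u\ne0$ and put $w=\omega\times u$. Then $|w|^2=-u\cdot\Omega u$ is constant, so $w$ is a trigonometric polynomial by (F2). Its exponents are eigenvalues of $A_\omega$, which has no nonzero imaginary eigenvalue. Hence $w$ is constant, and $w\neq0$ because $\omega$ has no fixed axis. Now $\Omega u=\omega\times w$, so both $\omega\times u$ and $\omega\times w$ are constant. Since $u$ and $w$ are nonzero and orthogonal, $\dot\omega=0$. Thus $\omega$ has a fixed axis, a contradiction.
\end{proof}

The next two propositions are the core of the paper. The first says that a rotation without a fixed axis spreads every nonzero model signal over all three world directions.

\begin{proposition}\label{prop:plane}
Let Assumption~\ref{as} hold and let $\omega\in V_\omega$ have no fixed axis. Let $q\in\EE^3$ be real and nonzero. Then $n\cdot Rq\not\equiv0$ for every nonzero $n\in\RR^3$, and $\det W(q)\not\equiv0$.
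\end{proposition}

The proof is in Appendix~\ref{app:plane}. The second says that the world-frame signal $Rq$ determines the attitude up to a constant change of body frame.

\begin{proposition}\label{prop:rigid}
Under the hypotheses of Proposition~\ref{prop:plane}, let $R':\RR\to SO(3)$ solve $\dot R'=R'\sk{\omega'}$ with $\omega'\in V_\omega$. If $Rq=R'q'$ for some real $q'\in\EE^3$, then $R^TR'$ is constant.
\end{proposition}

The proof is in Appendix~\ref{app:rigid}. Here and below a prime marks a second trajectory, never a derivative.

\section{State Formulation}

\subsection{State space model}

Let $p,v,R$ be the position, velocity and attitude of the IMU, $c$ the lever arm, and $b_a,b_\omega$ the biases. The state is
\[
x=(p,v,R,c,b_a,b_\omega,\gamma_a,\gamma_\omega).
\]
The noise-free state formulation of~\cite{xu} consists of \eqref{e:model} and
\begin{equation}\label{e:kin}
\begin{gathered}
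\dot p=v,\qquad \dot v=Ra+g,\qquad \dot R=R\sk{\omega},\\
\dot c=\dot b_a=\dot b_\omega=0,
\end{gathered}
\end{equation}
with outputs
\begin{equation}\label{e:out}
\begin{aligned}
h_1&=p+Rc, & h_2&=R^T\ee,\\
h_3&=a+b_a, & h_4&=\omega+b_\omega .
\end{aligned}
\end{equation}
Gravity $g$ and the unit reference direction $\ee$ are known. We write
\[
\beta=R^T\ee,\qquad f=a+\Omega c .
\]
The signal $f\in\EE^3$ is the specific force at the position sensor, expressed in the body frame. Differentiation gives
\begin{equation}\label{e:basic}
\dot\beta=\beta\times\omega,\qquad \ddot\beta=\Omega^T\beta,\qquad \ddot h_1=g+Rf .
\end{equation}
Thus $f\equiv0$ means that the position sensor is in \emph{free fall}.

\subsection{Notions of observability}

All trajectories are real-analytic on $\RR$. Outputs that agree on an interval, however short, therefore agree for all time.

\begin{definition}
Two initial states are \emph{indistinguishable} if they produce the same outputs. Let $[x]$ be the set of states indistinguishable from $x$. The state $x$ is \emph{globally observable} if $[x]=\{x\}$, and \emph{locally weakly observable} if it is an isolated point of $[x]$.
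\end{definition}

The observability matrix $\mathcal O(x)$ stacks the differentials at $x$ of all Lie derivatives of the outputs. The \emph{rank condition} says that it has full column rank. By the inverse function theorem, this implies local weak observability~\cite{hk}. By analyticity, $\ker\mathcal O(x)$ consists of the tangent vectors along which the first-order variation of the outputs vanishes for all time.

\section{Observability Analysis}

\subsection{Reduction of the problem}

The two lemmas of this subsection hold for all models.

\begin{lemma}\label{lem:sym}
If $\omega$ has a fixed axis or $f\equiv0$, then $x$ is not locally weakly observable.
\end{lemma}

\begin{proof}
If $\omega$ is always parallel to a unit vector $n$, then $Rn$ is constant. Replacing $(c,p)$ by $(c+\epsilon n,\,p-\epsilon Rn)$ then changes no output. If $f\equiv0$, replace $R$ by $QR$, where $Q$ is any rotation about $\ee$, and adjust $p(0),v(0)$ so as to preserve $h_1(0),\dot h_1(0)$. Both trajectories satisfy $\ddot h_1=g$, so again no output changes. In each case $[x]$ contains a nonconstant curve through $x$.
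\end{proof}

\begin{lemma}\label{lem:reduce}
Suppose that $\beta$ is not constant.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The set $[x]$ is in bijection with the triples $(Q,\delta,u)$, where $Q$ is a rotation about $\ee$, $\delta\in K_a$ and $u\in\RR^3$, such that
\begin{equation}\label{e:finite}
(Q^T-I)Rf\equiv R(\delta+\Omega u).
\end{equation}
\item The space $\ker\mathcal O(x)$ is isomorphic to the space of triples $(\psi,\delta,u)\in\RR\times K_a\times\RR^3$ such that
\begin{equation}\label{e:inf}
-\psi\sk{\ee}Rf\equiv R(\delta+\Omega u).
\end{equation}
\item The state $x$ is globally observable and satisfies the rank condition if
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item the six components of $\beta$ and $\ddot\beta$ are linearly independent functions of time, and
\item $\beta\times f\not\equiv0$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
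(i) Let $x'\in[x]$. Equality of $h_3$ and $h_4$ means that $a'=a+\delta$ and $\omega'=\omega+d$ with $\delta\in K_a$ and $d\in K_\omega$, and that the biases are shifted by $-\delta$ and $-d$. Equality of $h_2$ and \eqref{e:basic} give $\beta\times d\equiv0$. Since $\beta$ is a nonconstant unit vector, $d=0$. Hence $R'=QR$ with $Q$ constant, and equality of $h_2$ means $Q\ee=\ee$. With $u=c'-c$ we have $f'=f+\delta+\Omega u$, so equality of $\ddot h_1$ is \eqref{e:finite}. Conversely, given a solution of \eqref{e:finite}, exactly one choice of $p'(0),v'(0)$ matches $h_1(0),\dot h_1(0)$, and the resulting state lies in $[x]$.

(ii) Let $\delta,d,u$ now denote the variations of $a,\omega,c$ along a vector in $\ker\mathcal O(x)$. As before, $\delta$ and $d$ are constant. Write the variation of $R$ as $\sk{\eta}R$, so that $\dot\eta=Rd$. The variation of $h_2$ is $R^T(\ee\times\eta)$. Its vanishing gives $\ee\times Rd\equiv0$, that is, $\beta\times d\equiv0$. Thus $d=0$ and $\eta=\psi\ee$ with $\psi$ constant. The variation of $\ddot h_1$ vanishes exactly when \eqref{e:inf} holds. The variations of $p$, $v$ and the biases are uniquely determined as in (i).

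(iii) The left sides of \eqref{e:finite} and \eqref{e:inf} are orthogonal to $\ee$, while
\begin{equation}\label{e:ecomp}
\ee\cdot R(\delta+\Omega u)=\beta\cdot\delta+\ddot\beta\cdot u .
\end{equation}
So (E1) forces $\delta=u=0$ in both equations. By (E2), $Rf$ is not always parallel to $\ee$. Hence $Q=I$ and $\psi=0$.
\end{proof}

\subsection{The unobservable set}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold. For every state $x$ of \eqref{e:model}--\eqref{e:out}, the following are equivalent:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $x$ is globally observable;
\item $\mathcal O(x)$ has full column rank;
\item $x$ is locally weakly observable;
\item $\omega$ has no fixed axis and $a+\Omega c\not\equiv0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of (a) and (b) implies (c), and (c) implies (d) by Lemma~\ref{lem:sym}. Assume (d). By Lemma~\ref{lem:reduce}(iii), it suffices to verify (E1) and (E2); note that (E1) makes $\beta$ nonconstant.

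Let $\beta\cdot\delta+\ddot\beta\cdot u\equiv0$ with $\delta,u\in\RR^3$. By \eqref{e:ecomp} and Proposition~\ref{prop:plane}, the exponential polynomial $\delta+\Omega u$ is zero. Lemma~\ref{lem:lever} gives $u=0$, and then $\delta=0$. This is (E1). If (E2) failed, then $n\cdot Rf\equiv0$ for every $n\perp\ee$. Since $f\not\equiv0$, this contradicts Proposition~\ref{prop:plane}.
\end{proof}

Condition (d) does not involve the attitude, the biases or the reference direction. It replaces the requirement of ``sufficient excitation'' in~\cite{xu} by a test on $\omega$, $a$ and $c$.

\emph{Remark:} For integrator models, adding a constant to a signal does not leave the model. Theorem~\ref{thm:main} therefore also settles the observability of the conventional input formulation along any polynomial IMU readings.

The eigenvalue assumption is sharp in the following sense.

\begin{proposition}\label{prop:sharp}
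Suppose that the angular velocity model consists of three independent copies of one scalar model and violates Assumption~\ref{as}. Then, for a suitable acceleration model, some state satisfies (d) and is not locally weakly observable.
\end{proposition}

\begin{proof}
For some real $\nu\neq0$, the spectrum contains either $i\nu$, or both $0$ and $\sigma+i\nu$ with $\sigma$ real. In the first case take
\[
\omega=\nu(\cos\nu t,\sin\nu t,0),\quad
\beta=\tfrac1{\sqrt2}(\cos\nu t,\sin\nu t,1).
\]
In the second case take
\[
\beta=(\cos\nu t,-\sin\nu t,0),\quad
\omega=(0,0,\nu)+e^{\sigma t}\beta .
\]
In both cases $\omega\in V_\omega$ has no fixed axis and $\dot\beta=\beta\times\omega$, so $\beta=R^T\ee$ for a suitable $R(0)$. Choose an acceleration model that generates $a=\beta$, and let $c=0$. Then $Rf\equiv\ee$, so (d) holds. However, every $(Q,0,0)$ solves \eqref{e:finite}, which gives a circle of indistinguishable states.
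\end{proof}

\subsection{Observability for arbitrary models}

Without Assumption~\ref{as} the unobservable set can be larger. We can still decide exactly when it is negligible.

\begin{theorem}\label{thm:models}
Let the two observable models in \eqref{e:model} be arbitrary. If
\begin{equation}\label{e:cond}
\operatorname{rank}C_\omega\ge2\quad\text{and}\quad A_\omega\notin\RR I,
\end{equation}
then every state outside a closed set of measure zero is globally observable and satisfies the rank condition. If \eqref{e:cond} fails, no state is locally weakly observable.
\end{theorem}

The proof is in Appendix~\ref{app:models}. A set of measure zero is thin, so the first part strengthens the conclusion of~\cite{xu} from local to global. The second part shows that observability of the motion models alone is not enough, contrary to the statement there. For example, a random walk model of $\omega$ fails. So does a first-order Gauss--Markov model with the same time constant on all axes.

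\subsection{Observability without the direction sensor}

The output $h_2$ was used in Lemma~\ref{lem:reduce} to determine the gyroscope bias. Proposition~\ref{prop:rigid} can take its place.

\begin{theorem}\label{thm:nodir}
Let Assumption~\ref{as} hold and keep only the outputs $h_1,h_3,h_4$. If condition (d) fails, $x$ is not locally weakly observable. If (d) holds, then:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The set $[x]$ is in bijection with the rotations $S\in SO(3)$ for which there are $\delta\in K_a$ and $u\in\RR^3$ with
\begin{equation}\label{e:S}
(S^T-I)\omega\in K_\omega,\qquad (I-S)a\equiv S\delta+\Omega u .
\end{equation}
\item If $A_\omega$ is nonsingular, or if $\dot\omega$ has no fixed axis, then $x$ is globally observable.
\item Suppose that $\dot\omega$ has a fixed axis and $K_a=K_\omega=\RR^3$. Choose body coordinates in which $\omega=(r,0,s(t))$ with $r>0$ constant. Put $z=a_1+ia_2$, and let $\mathcal L$ be the real span of $\dot s$ and $\ddot s+2is\dot s$. Then $[x]$ is a circle if $\dot z\equiv0$. It has exactly two points if $\dot z\not\equiv0$ and $\dot z\in(1+i\mu)\mathcal L$ for some $\mu\in\RR$. Otherwise $[x]=\{x\}$.
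\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:sym}, since removing an output can only enlarge $[x]$. Assume (d).

(i) Let $x'\in[x]$. Then $a'=a+\delta$ with $\delta\in K_a$, $\omega'-\omega\in K_\omega$, and $Rf=R'f'$. By Proposition~\ref{prop:rigid}, $R'=RS$ with $S$ constant. Hence $\omega'=S^T\omega$ and $\Omega'=S^T\Omega S$. With $u=Sc'-c$, the identity $f=Sf'$ is the second relation in \eqref{e:S}. Conversely, these formulas turn any solution of \eqref{e:S} into exactly one state of $[x]$, because the outputs fix the biases and $p'(0),v'(0)$. By Lemma~\ref{lem:lever}, $S$ determines $u$ and hence $\delta$.

(ii) Let $S\neq I$ satisfy \eqref{e:S}. Then $(S^T-I)\dot\omega\equiv0$, so $\dot\omega$ lies on the axis of $S$. The constant $(S^T-I)\omega\in K_\omega$ is nonzero because $\omega$ has no fixed axis. Thus $A_\omega$ is singular.

(iii) Since $\omega$ has no fixed axis, the stated coordinates exist and $\dot s\not\equiv0$. The first relation in \eqref{e:S} holds exactly when $S$ is a rotation about the third axis, say by the angle $\theta$. The second holds for some $\delta$ exactly when $(I-S)\dot a\equiv\dot\Omega u$. Here
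\[
\Omega u=\begin{bmatrix}
rsu_3-s^2u_1-\dot su_2\\
\dot su_1-(r^2+s^2)u_2\\
rsu_1-r^2u_3
\end{bmatrix}.
\]
The third component of $(I-S)\dot a\equiv\dot\Omega u$ gives $u_1=0$. The other two then read
\[
(1-e^{i\theta})\dot z=ru_3\dot s-u_2(\ddot s+2is\dot s).
\]
So $\theta$ is admissible if and only if $(1-e^{i\theta})\dot z\in\mathcal L$. If $\dot z\equiv0$, every $\theta$ is admissible.

Let $\dot z\not\equiv0$. For $0<\theta<2\pi$ we have $(1-e^{i\theta})^{-1}=(1+i\mu)/2$, where $\mu=\cot(\theta/2)$ runs once through $\RR$. The condition becomes $\dot z\in(1+i\mu)\mathcal L$. If two values of $\mu$ satisfied it, then $\mathcal L=\CC\dot z$, and so $\ddot s+2is\dot s=\kappa\dot s$ for some $\kappa\in\CC$. Taking imaginary parts would make $s$ constant. Hence at most one nonzero angle is admissible.
\end{proof}

In particular, for a Hurwitz angular velocity model the globally observable states are the same with and without the direction sensor.

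\section{Case Study: Integrator Models}

Let $\omega$ and $a$ follow integrator models of orders $N\ge1$ and $M\ge1$, respectively. Assumption~\ref{as} holds, and $K_a=K_\omega=\RR^3$.

\subsection{With the direction sensor}

\begin{corollary}\label{cor:codim}
The states that are not globally observable form an algebraic set of codimension exactly
\[
\min\{2N-2,\;3M+3\}.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, this set is the union of the algebraic sets $\{\omega\times\dot\omega\equiv0\}$ and $\{f\equiv0\}$. The first says that the $3\times N$ coefficient matrix of $\omega$ has rank at most one, which has codimension $2N-2$. The part of the second with $c=0$ is $\{c=0,\,a\equiv0\}$, of codimension $3M+3$. On the part with $c\neq0$, the signal $a$ is determined by $\omega$ and $c$, and $|\omega\times c|^2=c\cdot a$. So $\omega\times c$ has degree at most $k$, the integer part of $(M-1)/2$. For each $c$ this imposes at least $2(N-1-k)$ independent linear conditions on $\omega$. That part therefore has codimension at least $3M+2(N-1-k)>2N-2$.
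\end{proof}

\begin{proposition}\label{prop:jets}
Let $m=\max\{M-1,2N-2\}$ and $L=3m+3N+1$, and let $x$ satisfy (d). Then no other state has the same output derivatives of orders $0,\dots,L$ at $t=0$. The corresponding rows of $\mathcal O(x)$ already have full column rank.
\end{proposition}

The proof is in Appendix~\ref{app:jets}; we do not claim that $L$ is minimal. For the fourth-order models used in~\cite{xu}, the unobservable set has codimension six, and Lie derivatives up to order 31 suffice at every observable state.

\subsection{Without the direction sensor}

\begin{corollary}\label{cor:orders}
Keep only the outputs $h_1,h_3,h_4$. Then almost every state
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item is not locally weakly observable if $N=1$ or $(N,M)=(2,1)$;
\item is indistinguishable from exactly one other state if $(N,M)=(2,2)$;
\item is globally observable if $N\ge3$, or if $N=2$ and $M\ge3$.
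\end{enumerate}
\end{corollary}

\begin{proof}
If $N=1$, every $\omega$ has a fixed axis. If $N\ge2$, condition (d) holds almost everywhere by Corollary~\ref{cor:codim}. If $N\ge3$, almost every $\dot\omega$ has no fixed axis, and Theorem~\ref{thm:nodir}(ii) applies.

Let $N=2$ and fix $\omega$ without a fixed axis. Theorem~\ref{thm:nodir}(iii) applies, with $\mathcal L$ the real span of $1$ and $is$. If $M=1$, then $\dot z\equiv0$. If $M=2$, then $\dot z$ is a complex constant, and it lies in some $(1+i\mu)\mathcal L$ whenever its real part is nonzero. If $M\ge3$, then $\dot z$ ranges over a real space of dimension $2M-2\ge4$. The union of the sets $(1+i\mu)\mathcal L$ is semialgebraic of dimension at most three, so it meets this space in a null set. Fubini's theorem completes the proof.
\end{proof}

As an example of (ii), take $\omega=(1,0,t)$, $a=(t,0,0)$ and $c=b_a=b_\omega=0$. The second state has
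\[
\begin{gathered}
R'=R\operatorname{diag}(-1,-1,1),\quad \omega'=(-1,0,t),\\
a'=(t,0,2),\quad c'=(0,0,2),\\
b_\omega'=(2,0,0),\quad b_a'=(0,0,-2).
\end{gathered}
\]
Indeed $f'=(-t,0,0)$, so $R'f'=Rf$. Both states are locally weakly observable, so a local analysis cannot reveal this ambiguity.

\section{Conclusion}

When the angular velocity model has a real spectrum or no eigenvalue on the imaginary axis, the thin set of~\cite{xu} consists exactly of fixed-axis rotation and free fall of the position sensor. All other states are globally observable. For arbitrary observable models, the two-part test \eqref{e:cond} decides between generic global observability and no observable state at all. For integrator models whose angular velocity order is at least three, almost every state remains globally observable without the direction sensor.

These results concern noise-free trajectories of the model. They do not give error bounds or convergence guarantees for a filter, and they do not cover the separate inter-IMU calibration problem of~\cite{xu}. For models violating Assumption~\ref{as}, Lemma~\ref{lem:reduce} is an exact test, but we have not listed all degenerate motions.

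\appendices

\section{Solutions of Constant Norm}

\begin{lemma}\label{lem:trig}
Let $y:\RR\to\RR^\ell$ have constant nonzero norm and satisfy $\dot y=Gy$ with $G\in\EE^{\ell\times\ell}$. Suppose that $q=\rho y$ is a nonzero element of $\EE^\ell$ for some scalar function $\rho$. Then the entries of $y$ are trigonometric polynomials.
\end{lemma}

\begin{proof}
The exponents occurring in $G$ and $q$ generate a free abelian subgroup of $\CC$. Let $\lambda_1,\dots,\lambda_j$ be a basis, and put
\[
\mathcal R=\CC[t,e^{\pm\lambda_1t},\dots,e^{\pm\lambda_jt}].
\]
This ring is closed under differentiation. By (F1) it is a Laurent polynomial ring over $\CC[t]$, hence a unique factorization domain.

Divide $q$ by a greatest common divisor of its entries. By continuity the quotient is still a pointwise multiple of $y$. We may therefore assume that the entries of $q=\rho y$ have no common factor. The function $\rho=y^Tq/|y|^2$ is now complex-valued, analytic and not identically zero. We have
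\[
\dot q-Gq=\dot\rho\,y=\kappa q,\qquad \kappa=\dot\rho/\rho .
\]
Thus $\kappa$ lies in the fraction field of $\mathcal R$, and its reduced denominator divides every entry of $q$. Hence $\kappa\in\mathcal R$.

The nonzero element $P=q^Tq=\rho^2|y|^2$ of $\mathcal R$ satisfies $\dot P=2\kappa P$ on $\RR$, and hence on $\CC$. As $\kappa$ is entire, $P$ has no complex zeros. By Hadamard's factorization theorem, an entire function of exponential type without zeros is a constant times an exponential. So $\rho$ is a nonzero constant times some $e^{\lambda t}$, and $y=q/\rho\in\EE^\ell$. Since $y$ is bounded, (F2) applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:plane}}\label{app:plane}

Suppose that $n\cdot Rq\equiv0$ with $|n|=1$. We first find a unit vector function $b$ with $Db=0$ such that some pointwise multiple of $b$ is a nonzero element of $\EE^3$.

If $q\times Dq\not\equiv0$, take $b=R^Tn$. Then $b\cdot q\equiv0$, and differentiation gives $b\cdot Dq\equiv0$. So $q\times Dq$ is a multiple of $b$. If $q\times Dq\equiv0$, then $Rq$ has a fixed axis, spanned by a unit vector $n_0$. In that case $q$ is a multiple of $b=R^Tn_0$.

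By Lemma~\ref{lem:trig}, $b$ is a trigonometric polynomial. Expand $\omega=\sum t^ke^{\sigma t}\omega_{k\sigma}$ as in (F1). By uniqueness of the expansion, $\dot b=b\times\omega$ splits into
\[
\dot b=b\times\omega_{00},\qquad b\times\omega_{k\sigma}=0\quad\text{for }(k,\sigma)\neq(0,0).
\]
If $A_\omega$ has no eigenvalue on the imaginary axis, then $\omega_{00}=0$ and $b$ is constant. If its eigenvalues are real, all $\omega_{k\sigma}$ are constant vectors. One with $(k,\sigma)\ne(0,0)$ is nonzero, because $\omega$ is not constant. The unit vector $b$ is parallel to it, so $b$ is again constant. In both cases $b\times\omega=\dot b=0$, and $\omega$ has a fixed axis. This contradiction proves the first claim.

Finally, $\det W(q)=\det(R\,W(q))$ is the Wronskian of the three components of $Rq$. They are analytic and linearly independent, so their Wronskian is not identically zero. \hfill$\square$

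\section{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

Put $S=R^TR'$ and $W=W(q)$. Let $W'$ be the corresponding matrix formed from $q'$ and $\omega'$. Differentiating $Rq=R'q'$ twice gives $SW'=W$. Hence
\[
(\det W')\,S=W\operatorname{adj}W'\in\EE^{3\times3},
\]
and $\det W'=\det W\not\equiv0$ by Proposition~\ref{prop:plane}. The matrix $S$ has constant Frobenius norm and satisfies
\begin{equation}\label{e:Sdot}
\dot S=S\sk{\omega'}-\sk{\omega}S .
\end{equation}
By Lemma~\ref{lem:trig} with $\ell=9$, its entries are trigonometric polynomials. Expanding $\omega$ and $\omega'$ as in (F1) splits \eqref{e:Sdot} into
\[
\begin{aligned}
\dot S&=S\sk{\omega'_{00}}-\sk{\omega_{00}}S,\\
S\omega'_{k\sigma}&=\omega_{k\sigma}\qquad\text{for }(k,\sigma)\ne(0,0),
\end{aligned}
\]
where we used $S\sk{w}S^T=\sk{Sw}$.

If $A_\omega$ has no eigenvalue on the imaginary axis, then $\omega_{00}=\omega'_{00}=0$ and $\dot S=0$. If its eigenvalues are real, all coefficients are constant vectors. Differentiating the second relation and using the first then gives
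\[
S(\omega'_{00}\times\omega'_{k\sigma})=\omega_{00}\times\omega_{k\sigma}.
\]
So $S^Tw$ is constant for every $w$ in the span of the vectors $\omega_{k\sigma}$ and $\omega_{00}\times\omega_{k\sigma}$ with $(k,\sigma)\ne(0,0)$. This span is nonzero because $\omega$ is not constant. If it were a line, the cross products would vanish, $\omega_{00}$ would lie on the same line, and $\omega$ would have a fixed axis. Hence it contains a plane. A rotation is determined by its restriction to a plane, so $S$ is constant. \hfill$\square$

\section{Proof of Theorem~\ref{thm:models}}\label{app:models}

Write $A=A_\omega$ and $C=C_\omega$. If \eqref{e:cond} fails, every signal $Ce^{At}\gamma$ has a fixed axis, and Lemma~\ref{lem:sym} applies. Assume \eqref{e:cond} from now on.

\emph{1) The polynomial $C\gamma\times CA\gamma$ is not identically zero.} Otherwise $CA\gamma=\lambda(\gamma)C\gamma$ whenever $C\gamma\neq0$. If $C\gamma_1$ and $C\gamma_2$ are independent, considering $\gamma_1+\gamma_2$ shows that $\lambda(\gamma_1)=\lambda(\gamma_2)$. If they are dependent, both can be compared with a third vector, since $\operatorname{rank}C\ge2$. So $\lambda$ is constant, and $CA=\lambda C$ by continuity. Then $CA^k(A-\lambda I)=0$ for all $k$. Observability gives $A=\lambda I$, contradicting \eqref{e:cond}.

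\emph{2) Reduction to one example.} Let $\Delta_1(x)$ be the Gram determinant in $L^2[0,1]$ of the six components of $\beta$ and $\ddot\beta$, and let $\Delta_2(x)=\int_0^1|\beta\times f|^2dt$. Both are real-analytic on the connected state manifold. If neither vanishes identically, the zero set of $\Delta_1\Delta_2$ is closed and has measure zero, and Lemma~\ref{lem:reduce}(iii) applies outside it.

For $\Delta_2$, choose $a\equiv0$ and $\omega(0)\times c\neq0$. Then $c\cdot f(0)=-|\omega(0)\times c|^2\ne0$, and $\beta(0)\times f(0)\neq0$ for a suitable $R(0)$. It remains to find one state that satisfies (E1). That property is unaffected by rescaling time or rotating the body coordinates. There are two cases.

\emph{3) Case $C\gamma\cdot CA\gamma\not\equiv0$.} By step 1, there is $w\in V_\omega$ such that $w_0=w(0)$ and $w_1=\dot w(0)$ satisfy both $w_0\cdot w_1\ne0$ and $w_0\times w_1\ne0$. The matrix
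\[
\begin{aligned}
H&=\sk{w_0}\sk{w_1}+\sk{w_1}\sk{w_0}\\
&=w_0w_1^T+w_1w_0^T-2(w_0\cdot w_1)I
\end{aligned}
\]
has eigenvalues $-2w_0\cdot w_1$ and $-w_0\cdot w_1\pm|w_0||w_1|$, so it is invertible. Fix $\beta(0)$ neither parallel nor orthogonal to $w_0$, and take $\omega=w/\epsilon$ with $\epsilon>0$. The curve $\beta_\epsilon(\tau)=\beta(\epsilon\tau)$ satisfies $d\beta_\epsilon/d\tau=\beta_\epsilon\times w(\epsilon\tau)$ and $d^2\beta_\epsilon/d\tau^2=\Omega_\epsilon^T\beta_\epsilon$, where
\[
\begin{aligned}
\Omega_\epsilon(\tau)&=\sk{w(\epsilon\tau)}^2+\epsilon\sk{\dot w(\epsilon\tau)}\\
&=\sk{w_0}^2+\epsilon\sk{w_1}+\epsilon\tau H+O(\epsilon^2)
\end{aligned}
\]
for each fixed $\tau$.

Suppose that (E1) fails for every $\epsilon$. Then $\beta_\epsilon\cdot(\delta_\epsilon+\Omega_\epsilon u_\epsilon)\equiv0$ for some $(\delta_\epsilon,u_\epsilon)\ne0$. Put
\[
\xi_\epsilon=\epsilon^{-1}\big(\delta_\epsilon+\sk{w_0}^2u_\epsilon+\epsilon\sk{w_1}u_\epsilon\big),
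\]
and scale the relation so that $(\xi_\epsilon,u_\epsilon)$ is a unit vector. Divide it by $\epsilon$, and let $\epsilon\to0$ along a sequence on which $(\xi_\epsilon,u_\epsilon)$ converges to a unit vector $(\xi,u)$. We obtain
\[
\bar\beta(\tau)\cdot(\xi+\tau Hu)\equiv0,\qquad
\bar\beta(\tau)=\exp(-\tau\sk{w_0})\beta(0).
\]
By (F1), $\bar\beta\cdot\xi\equiv0$ and $\bar\beta\cdot Hu\equiv0$. The circle traced by $\bar\beta$ spans $\RR^3$, so $\xi=0$ and $Hu=0$. Hence $(\xi,u)=0$, a contradiction.

\emph{4) Case $C\gamma\cdot CA\gamma\equiv0$.} Every signal in $V_\omega$ now has constant norm. So $C\gamma=0$ forces the signal to vanish, and $C$ is injective by observability. On the image of $C$, the signals satisfy $\dot w=Bw$ with $B=CAC^{-1}$. The map $B$ is skew-symmetric and nonzero, so it generates a uniform rotation on some invariant plane. After rotating the body coordinates and rescaling time, $V_\omega$ therefore contains the signal
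\[
\omega_1+i\omega_2=\sqrt8\,e^{-it},\qquad \omega_3=0 .
\]
Substitution shows that $\dot\beta=\beta\times\omega$ has the unit solution
\[
\begin{aligned}
\sqrt{18}\,(\beta_1+i\beta_2)&=\sqrt8\,e^{-it}+2ie^{2it}+ie^{-4it},\\
\sqrt{18}\,\beta_3&=-1-\sqrt8\sin3t .
\end{aligned}
\]
Let $\beta\cdot\delta+\ddot\beta\cdot u\equiv0$. The frequencies $0$ and $3$ give $\delta_3=\delta_3-9u_3=0$. The frequencies $1$ and $2$ give $\delta_j-u_j=\delta_j-4u_j=0$ for $j=1,2$. Hence $\delta=u=0$, which is (E1). \hfill$\square$

\section{Proof of Proposition~\ref{prop:jets}}\label{app:jets}

All estimates refer to $t\to0$. We first show that, for a real polynomial vector $q$ of degree at most $m$ and a nonzero $n\in\RR^3$,
\begin{equation}\label{e:zero}
n\cdot Rq=O(t^{L-1})\quad\Longrightarrow\quad q=0 .
\end{equation}
The entries of $W(q)^TR^Tn$ are $n\cdot Rq$ and its first two derivatives, so they are $O(t^{L-3})$. Multiplying by the adjugate of $W(q)^T$ and using $|R^Tn|=|n|$ gives $\det W(q)=O(t^{L-3})$. The operator $D$ raises degrees by at most $N-1$, so this determinant is a polynomial of degree at most $3m+3N-3=L-4$. It therefore vanishes identically, and Proposition~\ref{prop:plane} gives $q=0$.

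Now let the outputs of $x$ and $x'$ differ by $O(t^{L+1})$. The outputs $h_3,h_4$ are polynomials of degree at most $m<L$, so they agree exactly. Thus $a'=a+\delta$ and $\omega'=\omega+d$ with $\delta,d$ constant. From $h_2$ we get $\beta\times d=O(t^L)$. For any $k\in\RR^3$ this gives $\ee\cdot R(d\times k)=O(t^L)$, so $d\times k=0$ by \eqref{e:zero}. Hence $d=0$ and $R'=QR$, and $Q\ee=\ee$ because $h_2(0)$ agrees.

With $u=c'-c$, equation \eqref{e:finite} now holds up to $O(t^{L-1})$. Both $f$ and $\delta+\Omega u$ have degree at most $m$. The component along $\ee$ and \eqref{e:zero} give $\delta+\Omega u=0$, so $\delta=u=0$ by Lemma~\ref{lem:lever}. What remains is $(Q^T-I)Rf=O(t^{L-1})$. If $Q\neq I$, applying \eqref{e:zero} with a nonzero row of $Q^T-I$ gives $f\equiv0$, contrary to (d). So $Q=I$, and $h_1(0),\dot h_1(0)$ give $x'=x$.

For the rank statement, take a tangent vector whose output variation is $O(t^{L+1})$, and use the notation of Lemma~\ref{lem:reduce}(ii). Again $\delta$ and $d$ are constant. From $\ee\times\eta=O(t^{L+1})$ and $\dot\eta=Rd$ we get $\beta\times d=O(t^L)$. Hence $d=0$ and $\eta=\psi\ee$ with $\psi$ constant. Then \eqref{e:inf} holds up to $O(t^{L-1})$. The preceding paragraph, with $-\psi\sk{\ee}$ in place of $Q^T-I$, gives $\delta=u=0$ and $\psi=0$. So the tangent vector is zero. \hfill$\square$

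\end{document}
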